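# A SHORT PROOF OF LINEAR CONVERGENCE FOR THE PARTIALLY ASYNCHRONOUS GRADIENT PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tseng proved that the partially asynchronous gradient projection algorithm, run with a small enough stepsize, converges linearly to a stationary point. His assumptions are that the objective function is bounded below and has a Lipschitz continuous gradient, that stationary points exist, that those with different costs are uniformly separated, and that a local error bound holds. We give a short, self-contained proof of this theorem under the same assumptions. One inequality describing a delayed projection is applied twice, and the result is a contraction for the tail sums of the squared steps. The proof also gives an explicit range of stepsizes, which depends neither on the starting point nor on the constants in the error bound.

KEY WORDS. Partial asynchronism, gradient projection, error bound, linear convergence.

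## 1. Introduction

Let $f$ be a continuously differentiable function on $\Re^m$, not necessarily convex, and let $\mathcal X\subseteq\Re^m$ be closed and convex. We seek a stationary point of $f$ over $\mathcal X$, that is, a point satisfying
$$x=[x-\nabla f(x)]^+,$$
where $[\cdot]^+$ is the projection onto $\mathcal X$ in the Euclidean norm $\|\cdot\|$. The gradient projection algorithm [Gol64], [LeP66] repeats the step $x:=[x-\gamma\nabla f(x)]^+$ with a stepsize $\gamma>0$. In the partially asynchronous version of Bertsekas and Tsitsiklis [BeT89, Sec. 7.5], each block of $x$ belongs to a processor that may stay idle, or use old information, for a bounded time.

Tseng [Tse91] proved that this version converges linearly under the error bound and separation conditions that he introduced with Luo (see [LuT92], [LuT93]). His proof estimates the projection residual and the cost at an auxiliary point formed from future updates. It then controls two coupled sequences, the cost gap and a sum of recent squared steps, by a simultaneous induction that requires several further reductions of the stepsize.

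Parts of this analysis have since been simplified or extended. Zhou et al. [ZLY18] shortened the main estimate for convex composite problems, still in the form of two coupled inequalities. Yazdani and Hale [YaH21] gave a simpler argument for unconstrained problems satisfying the Polyak–Łojasiewicz inequality, which retains the simultaneous induction. Cannelli et al. [CFSK21] obtained a linear rate under the error bound for a related nonconvex method with sufficiently small stepsizes. Another approach absorbs the delays into a Lyapunov function [Dav16], [SHY17]. Davis [Dav16] obtains convergence of the iterates in this way when they are bounded and the Lyapunov function has the Kurdyka–Łojasiewicz (KL) property.

In this paper we prove Tseng's theorem in full by following one sequence,
$$E(t)=\sum_{k\ge t}\|x(k+1)-x(k)\|^2 .$$
Up to a few recent steps, $E(t)$ is controlled by the decrease in cost that is still to come. The error bound shows that this decrease is itself controlled by the recent steps. Their squares add up to $E(t-2B)-E(t)$, where $B$ bounds the delays, so $E$ contracts. No auxiliary point, Lyapunov function or coupled induction is needed, and the stepsize is restricted only once.

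The individual ingredients have precedents. The descent estimate (Lemma 4.2) goes back to [BeT89], and our stepsize range is the one for which [ZLY18] obtains square-summable steps with a convex regularizer. Measuring stationarity through the last update of each block (Lemma 4.3) is done in [Dav16] and [ZLY18]. Lemma 3.1 is a version, along a sequence, of the result of Li and Pong [LiP18] that the Luo–Tseng conditions imply a KL inequality with exponent $1/2$. Its use of the separation condition is that of [Tse91]. Pairing a descent estimate with a stationarity estimate, and reading a rate from tail sums, are familiar from the KL literature [AtB09], [ABS13]. Our contribution is to arrange these ideas so that the delays cost only a wider window in one scalar inequality. Every step is proved below.

Section 2 gives the algorithm and the results. Section 3 proves the one lemma that uses the error bound and illustrates it on the sequential algorithm. Section 4 proves the theorem, and Section 5 contains two extensions.

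## 2. Algorithm Description and Convergence Results

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$, with each $\mathcal X_i$ closed and convex. We write $x_i$ and $\nabla_i f$ for the $i$-th blocks of $x$ and $\nabla f$, and $[\cdot]_i^+$ for the projection onto $\mathcal X_i$. Processor $i$ is active at the times in a set $T^i\subseteq\{0,1,\dots\}$. Starting from $x(0)\in\mathcal X$, the iterates are
$$x_i(t+1)=\begin{cases}[x_i(t)-\gamma\nabla_i f(x^i(t))]_i^+, & t\in T^i,\\ x_i(t), & t\notin T^i,\end{cases}\tag{2.1}$$
where
$$x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big)\in\mathcal X\tag{2.2}$$
and the $\tau^i_j(t)$ are integers between $0$ and $t$. The following condition is in force throughout.

**Partial Asynchronism Assumption.** For some integer $B\ge1$:

(a) each $T^i$ meets every set of $B$ consecutive nonnegative integers;

(b) $\tau^i_j(t)\ge t-B+1$ for all $i,j$ and all $t\in T^i$.

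Let $\mathcal X^*$ be the set of stationary points, which is a closed subset of $\mathcal X$, and let $\phi(x)$ be the distance from $x$ to $\mathcal X^*$. The hypotheses on the problem are those of [Tse91].

**Assumption A.**

(a) $\inf_{\mathcal X}f>-\infty$.

(b) $\mathcal X^*\neq\emptyset$.

(c) For some $L>0$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal X$.

**Assumption B.**

(a) For some $\epsilon>0$, any two points of $\mathcal X^*$ at distance less than $\epsilon$ have the same value of $f$.

(b) To each $\eta$ there correspond $\delta,\kappa>0$ such that
$$\phi(x)\le\kappa\,\|x-[x-\nabla f(x)]^+\|\tag{2.3}$$
whenever $x\in\mathcal X$, $f(x)\le\eta$ and $\|x-[x-\nabla f(x)]^+\|\le\delta$.

From now on, $\delta$ and $\kappa$ are the constants for $\eta=f(x(0))$. We say that $\{x(t)\}$ converges to $x^*$ with *$B$-step ratio* $\rho\in(0,1)$ if $\|x(t)-x^*\|=O(\rho^{t/B})$. As in [Tse91], the constant implied by $O(\cdot)$ may depend on the run.

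Tseng's theorem is the following.

**Proposition 2.1** ([Tse91, Prop. 2.2]). Let Assumptions A and B hold. There are $\gamma_1>0$, depending only on $L,n,B$ and $x(0)$, and $c>0$ such that, for $0<\gamma<\gamma_1$, the iterates (2.1)–(2.2) converge to a point of $\mathcal X^*$ with $B$-step ratio $1-c\gamma$.

We prove it in a more explicit form. Put
$$\Lambda=\frac L2+L\sqrt n\,(B-1).$$

**Proposition 2.2.** Let Assumptions A and B hold. There is $c>0$, depending only on $L,n,B$ and $\kappa$, such that, for $0<\gamma<1/\Lambda$, the iterates (2.1)–(2.2) converge to a point of $\mathcal X^*$ with $B$-step ratio $1-c\gamma(1-\gamma\Lambda)$.

Proposition 2.1 follows by taking $\gamma_1=1/(2\Lambda)$ and halving $c$. For $B=1$ the range of stepsizes is the classical $0<\gamma<2/L$. In that case, the example $f(x)=Lx^2/2$ on $\Re$ shows that the range cannot be enlarged and that the factor $1-\gamma\Lambda$ cannot be dropped. We make no claim of sharpness for $B>1$.

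## 3. Convergence Proof for the Sequential Case

In this section and the next, Assumptions A and B hold and $0<\gamma<1/\Lambda$. In particular, $\gamma L<2$. We write
$$s(t)=x(t+1)-x(t),\qquad E(t)=\sum_{k\ge t}\|s(k)\|^2,$$
with $s(t)=0$ for $t<0$. We use two elementary facts. The first is the projection inequality
$$\langle w-[w]^+,\,y-[w]^+\rangle\le0,\qquad w\in\Re^m,\ y\in\mathcal X,\tag{3.1}$$
together with its analogue for each $\mathcal X_i$. The second follows from Assumption A(c) by integration along a segment:
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2,\qquad x,y\in\mathcal X.\tag{3.2}$$

For $e\ge0$, call a point $x\in\mathcal X$ *$e$-stationary* if
$$\langle\nabla f(x),x-y\rangle\le e\,\|x-y\|\qquad\forall y\in\mathcal X.\tag{3.3}$$
By (3.1), the points of $\mathcal X^*$ are $0$-stationary. The next lemma makes no reference to the algorithm, and it is the only place where Assumption B is used. Let $\mu=\kappa+L\kappa^2/2$.

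**Lemma 3.1.** Let $\{x(t)\}$ be a sequence in $\mathcal X$ with $f(x(t))\le f(x(0))$ for all $t$ and $x(t+1)-x(t)\to0$. Suppose that $x(t)$ is $e(t)$-stationary for all large $t$, where $e(t)\to0$. Then $\phi(x(t))\to0$, and there is a scalar $v$ such that
$$|f(x(t))-v|\le\mu\,e(t)^2\qquad\text{for all large }t.$$

**Proof.** Let $t$ be large, and write $x=x(t)$ and $z=[x-\nabla f(x)]^+$. By (3.1) and (3.3),
$$\|x-z\|^2\le\langle\nabla f(x),x-z\rangle\le e(t)\|x-z\|.$$
Thus $\|x-z\|\le e(t)\le\delta$, and (2.3) gives a point $\bar x(t)\in\mathcal X^*$ whose distance $d$ from $x(t)$ is at most $\kappa e(t)$. Hence $\phi(x(t))\to0$ and $\bar x(t+1)-\bar x(t)\to0$. By Assumption B(a), $f(\bar x(t))$ is eventually equal to a constant $v$. Applying (3.2) and (3.3) at the $0$-stationary point $\bar x(t)$, and then at $x(t)$, we get
$$-\frac L2d^2\ \le\ f(x(t))-v\ \le\ e(t)\,d+\frac L2d^2 .$$
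Now use $d\le\kappa e(t)$. ■

The case $B=1$ shows how the lemma gives a rate. [Section 4 covers this case too and does not rely on the present paragraph.] Here (3.1) reads
$$\langle\nabla f(x(t))+s(t)/\gamma,\ x(t+1)-y\rangle\le0\qquad\forall y\in\mathcal X.$$
Taking $y=x(t)$ and using (3.2) gives
$$(1-\gamma L/2)\|s(t)\|^2\le\gamma\big(f(x(t))-f(x(t+1))\big),$$
so the cost is nonincreasing and $E(0)<\infty$. Leaving $y$ free shows that $x(t+1)$ is $e$-stationary with $e=(1/\gamma+L)\|s(t)\|\le3\|s(t)\|/\gamma$. Summing the last display from $t$ onward and applying Lemma 3.1, we obtain, for large $t$,
$$(1-\gamma L/2)\,E(t)\le\gamma\big(f(x(t))-v\big)\le\frac{9\mu}{\gamma}\big(E(t-1)-E(t)\big).$$
So $E(t)$ decays geometrically, and with it the steps.

## 4. Convergence Proof for the General Case

The argument is the same for every $B$, with the last step replaced by the last $2B$ steps. Let
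$$\beta(t)=\sum_{k=t-2B}^{t-1}\|s(k)\|^2 .$$
The projections and the delayed gradients enter only through the following inequality.

**Lemma 4.1.** For $u\in T^i$, $t\ge u$ and $y\in\mathcal X$,
$$\big\langle\nabla_if(x(t))+s_i(u)/\gamma,\ x_i(u+1)-y_i\big\rangle\le L\,\|x_i(u+1)-y_i\|\sum_{k=u-B+1}^{t-1}\|s(k)\|.\tag{4.1}$$

**Proof.** If $x(t)$ is replaced by $x^i(u)$, the left side is nonpositive, by (2.1) and (3.1). The replacement changes $\nabla_if$ by at most $L\|x(t)-x^i(u)\|$. By (2.2) and the bound on the delays, $x(t)-x^i(u)$ is the sum of the vectors $s(u-B+1),\dots,s(t-1)$, each with some of its blocks set to zero. Its norm is therefore at most the sum in (4.1). ■

Taking $u$ to be the present time gives descent.

**Lemma 4.2.** For $0\le t\le t'$,
$$(1-\gamma\Lambda)\sum_{k=t}^{t'-1}\|s(k)\|^2\le\gamma\big(f(x(t))-f(x(t'))\big)+\beta(t).\tag{4.2}$$

**Proof.** For $k\in T^i$, use (4.1) with both times equal to $k$ and $y=x(k)$:
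$$\langle\nabla_if(x(k)),s_i(k)\rangle\le-\frac1\gamma\|s_i(k)\|^2+L\|s_i(k)\|\sum_{l=1}^{B-1}\|s(k-l)\|.$$
This also holds for $k\notin T^i$, since then $s_i(k)=0$. Add over $i$, and use (3.2) and $\sum_i\|s_i(k)\|\le\sqrt n\|s(k)\|$, to get
$$f(x(k+1))-f(x(k))\le-\Big(\frac1\gamma-\frac L2\Big)\|s(k)\|^2+L\sqrt n\sum_{l=1}^{B-1}\|s(k)\|\,\|s(k-l)\|.$$
Now add over $k=t,\dots,t'-1$, and let $S$ be the sum in (4.2). For each $l$, the Cauchy–Schwarz inequality gives $\sum_k\|s(k)\|\,\|s(k-l)\|\le S+\beta(t)$. Hence
$$f(x(t'))-f(x(t))\le-S/\gamma+\Lambda\big(S+\beta(t)\big).$$
Multiply by $\gamma$ and use $\gamma\Lambda<1$. ■

Taking $u$ to be the time of the last update gives approximate stationarity. Let $M=1+2\sqrt{2nB}$.

**Lemma 4.3.** For $t\ge B$, the point $x(t)$ is $e(t)$-stationary with $e(t)=M\sqrt{\beta(t)}/\gamma$.

**Proof.** Let $u_i$ be the largest element of $T^i$ less than $t$. Then $u_i\ge t-B$ and $x_i(u_i+1)=x_i(t)$. For $u=u_i$, the sum in (4.1) is at most $\sqrt{2B\beta(t)}$. So, for every $y\in\mathcal X$,
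$$\langle\nabla_if(x(t)),x_i(t)-y_i\rangle\le\Big(\frac{\|s_i(u_i)\|}{\gamma}+L\sqrt{2B\beta(t)}\Big)\|x_i(t)-y_i\|.$$
Add over $i$. Since $\sum_i\|s_i(u_i)\|^2\le\beta(t)$, the Cauchy–Schwarz inequality gives (3.3) with $e=(1/\gamma+L\sqrt{2nB})\sqrt{\beta(t)}$. This is at most $e(t)$, because $L<2/\gamma$. ■

**Proof of Proposition 2.2.** Since $\beta(0)=0$, inequality (4.2) with $t=0$ shows that $f(x(t'))\le f(x(0))$ for all $t'$. As $f$ is bounded below, it also shows that $E(0)<\infty$. Thus $s(t)\to0$ and $\beta(t)\to0$, and by Lemma 4.3 we may apply Lemma 3.1. It gives $\phi(x(t))\to0$, $f(x(t))\to v$ and, for large $t$,
$$f(x(t))-v\le\mu M^2\beta(t)/\gamma^2 .$$
Let $t'\to\infty$ in (4.2) and insert this bound. With $K=\mu M^2+2/L$, we obtain, for large $t$,
$$(1-\gamma\Lambda)\,E(t)\ \le\ \Big(\frac{\mu M^2}{\gamma}+1\Big)\beta(t)\ \le\ \frac K\gamma\big(E(t-2B)-E(t)\big).\tag{4.3}$$

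Put $\omega=\gamma(1-\gamma\Lambda)/K$, which lies in $(0,1)$, and $\rho=1-\omega/8$. Since $1/(1+\omega)\le1-\omega/2\le\rho^4$, inequality (4.3) yields
$$E(t)\le\rho^4E(t-2B)\qquad\text{for large }t.$$
Therefore $\|s(t)\|\le\sqrt{E(t)}=O(\rho^{t/B})$. Summing this geometric bound shows that $x(t)$ has a limit $x^*$ and that $\|x(t)-x^*\|=O(\rho^{t/B})$. Finally, $x^*\in\mathcal X^*$, because $\phi(x(t))\to0$ and $\mathcal X^*$ is closed. The proposition holds with $c=1/(8K)$. ■

## 5. Extensions

The proof allows a separable convex term in the objective. Let $F=f+h$, where $h(x)=\sum_ih_i(x_i)$ and each $h_i$ is real-valued and convex. Replace the projection in (2.1) by the proximal map of $\gamma h_i$ over $\mathcal X_i$. In the definition of $\mathcal X^*$ and in Assumption B(b), replace $[\cdot]^+$ by the proximal map of $h$ over $\mathcal X$. In Assumptions A(a) and B, use the values of $F$ instead of those of $f$.

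Now add $h(x)-h(y)$ to the left side of (3.3), and $h_i(x_i(u+1))-h_i(y_i)$ to the left side of (4.1). The optimality condition for the proximal map takes the place of (3.1). Lemmas 3.1 and 4.1–4.3 then hold with the same proofs and constants, with costs measured by $F$, and so does Proposition 2.2.

The processors may also use different stepsizes. In addition to Assumptions A and B, suppose that $\|\nabla_if(x)-\nabla_if(y)\|\le\sum_jL_{ij}\|x_j-y_j\|$ on $\mathcal X$, with $L_{ij}=L_{ji}\ge0$. Suppose also that $t-\tau^i_j(t)\le D_{ij}$ for $t\in T^i$, with integers $D_{ij}\le B-1$. Let processor $i$ use a stepsize $\gamma_i>0$ such that
$$a_i=\frac1{\gamma_i}-\frac12\sum_jL_{ij}(1+D_{ij}+D_{ji})>0 .$$
This rule is due to Ubl and Hale [UbH22], who proved convergence for uniformly isolated stationary points and deferred the proof of a linear rate.

With these blockwise bounds, the one-step estimate in the proof of Lemma 4.2 becomes
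$$f(x(k+1))-f(x(k))\le-\sum_i\frac{\|s_i(k)\|^2}{\gamma_i}+\sum_{i,j}L_{ij}\|s_i(k)\|\Big(\frac12\|s_j(k)\|+\sum_{l=1}^{D_{ij}}\|s_j(k-l)\|\Big).$$
Bounding each product of norms by half the sum of their squares and adding over $k$ gives
$$\sum_ia_i\sum_{k=t}^{t'-1}\|s_i(k)\|^2\le f(x(t))-f(x(t'))+\frac12\Big(\sum_{i,j}L_{ij}D_{ij}\Big)\beta(t).$$
Lemma 4.3 holds with $e(t)=(\max_i\gamma_i^{-1}+L\sqrt{2nB})\sqrt{\beta(t)}$. As in (4.3), it follows that $E(t)\le C\,(E(t-2B)-E(t))$ for some constant $C$ and all large $t$. Hence the iterates again converge linearly to a point of $\mathcal X^*$.

## References

[AtB09] Attouch, H. and Bolte, J., On the Convergence of the Proximal Algorithm for Nonsmooth Functions Involving Analytic Features, *Math. Prog.*, 116 (2009), 5–16.

[ABS13] Attouch, H., Bolte, J. and Svaiter, B. F., Convergence of Descent Methods for Semi-Algebraic and Tame Problems: Proximal Algorithms, Forward–Backward Splitting, and Regularized Gauss–Seidel Methods, *Math. Prog.*, 137 (2013), 91–129.

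[BeT89] Bertsekas, D. P. and Tsitsiklis, J. N., *Parallel and Distributed Computation: Numerical Methods*, Prentice–Hall, Englewood Cliffs, NJ (1989).

[CFSK21] Cannelli, L., Facchinei, F., Scutari, G. and Kungurtsev, V., Asynchronous Optimization over Graphs: Linear Convergence under Error Bound Conditions, *IEEE Trans. Automat. Control*, 66 (2021), 4604–4619.

[Dav16] Davis, D., The Asynchronous PALM Algorithm for Nonsmooth Nonconvex Problems, arXiv:1604.00526 (2016).

[Gol64] Goldstein, A. A., Convex Programming in Hilbert Space, *Bull. Amer. Math. Soc.*, 70 (1964), 709–710.

[LeP66] Levitin, E. S. and Polyak, B. T., Constrained Minimization Methods, *USSR Comput. Math. Math. Phys.*, 6 (1966), 1–50.

[LiP18] Li, G. and Pong, T. K., Calculus of the Exponent of Kurdyka–Łojasiewicz Inequality and Its Applications to Linear Convergence of First-Order Methods, *Found. Comput. Math.*, 18 (2018), 1199–1232.

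[LuT92] Luo, Z.-Q. and Tseng, P., Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem, *SIAM J. Optim.*, 2 (1992), 43–54.

[LuT93] Luo, Z.-Q. and Tseng, P., Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach, *Ann. Oper. Res.*, 46–47 (1993), 157–178.

[SHY17] Sun, T., Hannah, R. and Yin, W., Asynchronous Coordinate Descent under More Realistic Assumptions, arXiv:1705.08494 (2017).

[Tse91] Tseng, P., On the Rate of Convergence of a Partially Asynchronous Gradient Projection Algorithm, *SIAM J. Optim.*, 1 (1991), 603–619. Numbering follows MIT Report LIDS-P-1989 (1990).

[UbH22] Ubl, M. and Hale, M. T., Faster Asynchronous Nonconvex Block Coordinate Descent with Locally Chosen Stepsizes, arXiv:2203.11307 (2022).

[YaH21] Yazdani, K. and Hale, M., Asynchronous Parallel Nonconvex Optimization Under the Polyak–Łojasiewicz Condition, arXiv:2102.04547 (2021).

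[ZLY18] Zhou, Y., Liang, Y., Yu, Y., Dai, W. and Xing, E. P., Distributed Proximal Gradient Algorithm for Partially Asynchronous Computer Clusters, *J. Mach. Learn. Res.*, 19(19) (2018), 1–32; arXiv:1704.03540.
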